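# LIMITS OF SEMIDEFINITE PROGRAMMING IN THE CONSTRUCTION OF COVARIANCE MATRICES WITH A SPECIFIED FACTOR ANALYSIS MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** For maximum likelihood, and for least squares with fixed weights, the covariance matrices having a specified global minimizer form a convex set. Chun and Shapiro enclose this set in the feasible set of a semidefinite program and then rescale the computed solution. We prove two limitations that apply to all semidefinite relaxations. First, consider the one-factor model, fitted by maximum likelihood or diagonally weighted least squares. The set has no semidefinite representation whenever the communalities are below an absolute constant and the loadings are nonzero and spread over sufficiently many variables. Second, we construct a factor model of fixed, large dimensions, with identified parameter values indexed by $\gamma\to0$. For each fixed size, at least the number of variables, the best rescale factor that a relaxation of that size can guarantee has exact order $\gamma^2$. This holds for maximum likelihood and for every fixed weight matrix, and the first order conditions alone attain this order.

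**Key words.** Model misspecification, factor analysis, discrepancy function, semidefinite representation, spectrahedral shadow, Voronoi cell.

**AMS subject classifications.** 62H25, 90C22, 14P10

## 1. Introduction

A simulation study of a misspecified model needs a population covariance matrix that violates the model but has a known best fitting parameter value. Cudeck and Browne [6] obtained such matrices from the first order optimality conditions. Chun and Shapiro [4] added the second order conditions, which leads to semidefinite programming. Both kinds of conditions are local, so the computed perturbation may have to be shrunk before the specified value becomes a global minimizer. In the one-factor experiments of [4] with identity weights and with maximum likelihood, the second order conditions raised the rescale factors from 0.65 and 0.35 to 0.9. We ask how far further semidefinite constraints can carry this improvement.

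Let $\mathfrak S$ be the set of positive definite matrices $\Lambda\Lambda^T+\Psi$, where $\Lambda$ is $p\times k$ and $\Psi\succeq0$ is diagonal. Fix $\theta_0=(\Lambda_0,\Psi_0)$ with $\Psi_0\succ0$, and let $\Sigma_0$ be its covariance matrix. We consider the maximum likelihood (*ML*) and generalized least squares (*GLS*) discrepancy functions

$$F_{ML}(S,\Sigma)=\ln|\Sigma|-\ln|S|+\mathrm{Tr}[S\Sigma^{-1}]-p,\qquad F_{GLS}(S,\Sigma)=\tfrac12\mathrm{Tr}\{[(S-\Sigma)W]^2\},$$

where $W\succ0$ does not depend on $S$. In both cases

$$g(X,\Sigma):=F(\Sigma_0+X,\Sigma)-F(\Sigma_0+X,\Sigma_0)=F(\Sigma_0,\Sigma)-\mathrm{Tr}[XV(\Sigma)], \tag{1.1}$$

with $V(\Sigma)=\Sigma_0^{-1}-\Sigma^{-1}$ for *ML* and $V(\Sigma)=W(\Sigma-\Sigma_0)W$ for *GLS*. The right side defines $g$ for all symmetric $X$. The perturbations that keep $\theta_0$ a global minimizer form the closed convex set [4, Proposition 2.3]

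$$\mathfrak M(\theta_0)=\{X:\ \Sigma_0+X\succeq0,\ \ g(X,\Sigma)\ge0\ \ \forall\,\Sigma\in\mathfrak S\}.$$

It lies in the first order set

$$\mathfrak F(\theta_0)=\{X:\ \Sigma_0+X\succeq0,\ \ \mathrm{diag}(WXW)=0,\ \ XW\Lambda_0=0\},$$

where $W$ stands for $\Sigma_0^{-1}$ in the *ML* case.

A set has a *semidefinite representation of size $m$* if it is an affine image of an affine section of the cone $\mathcal S^m_+$ of positive semidefinite $m\times m$ matrices. Auxiliary variables are thus allowed. The set $\mathfrak F(\theta_0)$ has size $p$, and the second order feasible set of [4] has size at most $p(k+2)$. The best rescale factor that size $m$ can guarantee is

$$t_m(\theta_0)=\sup\{t\in[0,1]:\ t\mathcal X\subset\mathfrak M(\theta_0)\subset\mathcal X\ \text{ for some }\mathcal X\text{ of size at most }m\},$$

with $\sup\emptyset=0$. The set $\mathcal X$ may depend on $\theta_0$ in any way. Since $t\mathcal X$ is an inner approximation, $t_m$ measures the quality of those as well.

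Our first result, Theorem 2.3, concerns one factor and either *ML* or a diagonal $W$. If the communalities are small enough, and the loadings are nonzero and sufficiently spread out, then $t_m(\theta_0)<1$ for every $m$. Hence no semidefinite program has $\mathfrak M(\theta_0)$ as its feasible set. Our second result, Theorem 2.6, gives a family of identified parameter values in one large model, along which $t_m\to0$ for every fixed $m$. On this family no relaxation of bounded size improves on the Cudeck–Browne conditions by more than a constant factor.

Sets like $\mathfrak M(\theta_0)$ have since been studied as Voronoi cells. Cifuentes, Ranestad, Sturmfels and Weinstein [5] constructed semidefinite inner approximations for least squares. They also showed that the cells of low rank matrices, with no diagonal term, are spectral norm balls. Alexandr and Hoşten [2] proved that the first order set is exact for *ML* in directed and undirected Gaussian graphical models, and gave examples where it is not. Alexandr [1] found cells of discrete models with transcendental boundaries. Transcendence plays no role here. Since $\mathfrak S$ is a cone, *ML* optimality of $\Sigma_0$ amounts to $\mathrm{Tr}[S\Sigma_0^{-1}]=p$ and $(\mathrm{Tr}[S\Sigma^{-1}]/p)^p|\Sigma|\ge|\Sigma_0|$ on $\mathfrak S$, so $\mathfrak M(\theta_0)$ is semialgebraic.

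The first convex semialgebraic sets without semidefinite representations were found by Scheiderer. We use the following case of his theorem [8, Corollary 4.25].

**(S)** *The cone of nonnegative quartic forms on $\mathbb R^4$ has no semidefinite representation.*

Our task is to find this cone, as a limit, inside the factor analysis problem. We know of no earlier result excluding semidefinite descriptions of $\mathfrak M(\theta_0)$ for this model.

We write $\langle A,B\rangle=\mathrm{Tr}[AB]$, and $\|\cdot\|$ for the Euclidean and Frobenius norms. The matrix $\mathrm{off}(A)$ is $A$ with its diagonal replaced by zeros. The letter $K$ denotes constants that may change from line to line.

Section 2 gives a general criterion and applies it to one factor and then to several factors. Section 3 illustrates the case of equal loadings, and Section 4 discusses the scope of the results.

## 2. Theoretical Analysis

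We begin with a finite and stable form of (S). Bounding the factors by a congruence, as in the proof below, is an idea of Briët, Dadush and Pokutta [3].

**PROPOSITION 2.1.** *For every $m$ there are finitely many positive definite quartic forms $P_i$ on $\mathbb R^4$, finitely many points $\xi_j\in\{1\}\times\mathbb R^3$, and $\eta>0$, such that no matrices $A_i,B_j\in\mathcal S_+^{m+1}$ satisfy $|\langle A_i,B_j\rangle-P_i(\xi_j)|\le\eta$ for all $i,j$.*

*Proof.* Let $P_1,P_2,\dots$ be dense among the positive definite quartic forms bounded by 1 on the unit sphere. Let $\xi_1,\xi_2,\dots$ be dense in $\{1\}\times\mathbb R^3$. If the assertion fails, then for each $n$ there are $A_i^n,B_j^n\in\mathcal S_+^{m+1}$ with $|\langle A_i^n,B_j^n\rangle-P_i(\xi_j)|\le1/n$ for $i,j\le n$.

Compress these matrices to the range of $\sum_iA_i^n$, and let $\bar A$ maximize the determinant over the convex hull of the $A_i^n$. Applying mutually inverse congruences to the two families, we may assume $\bar A=I$. Optimality of $\bar A$ gives $\mathrm{Tr}\,A_i^n\le m+1$, and $\mathrm{Tr}\,B_j^n=\langle\bar A,B_j^n\rangle\le\|\xi_j\|^4+1$. A diagonal subsequence now yields $A_i,B_j\in\mathcal S_+^{m+1}$ with $P_i(\xi_j)=\langle A_i,B_j\rangle$ for all $i,j$, and with the $A_i$ bounded.

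Consider the quartic forms $P$ for which some $A\succeq0$ satisfies $P(\xi_j)=\langle A,B_j\rangle$ for all $j$. These equations define a linear subspace of pairs $(P,A)$, so the forms make up a cone with a semidefinite representation. All of them are nonnegative, and they include every limit of the $P_i$. This contradicts (S). $\square$

The next criterion uses the factorization argument of Gouveia, Parrilo and Thomas [7].

**PROPOSITION 2.2.** *Let $P_i,\xi_j,\eta$ be as in Proposition 2.1. Suppose that $X_i\in\mathfrak M(\theta_0)$, $\Sigma_j\in\mathfrak S$ and $\omega>0$ satisfy*

$$|\omega g(X_i,\Sigma_j)-P_i(\xi_j)|\le\eta/2\qquad\forall\, i,j. \tag{2.1}$$

*Then $t_m(\theta_0)\le2\varphi/(2\varphi+\eta)$, where $\varphi=\omega\max_jF(\Sigma_0,\Sigma_j)$.*

*Proof.* Let $t\mathcal X\subset\mathfrak M(\theta_0)\subset\mathcal X$, where $0<t\le1$ and $\mathcal X=\pi(\mathcal A\cap\mathcal S_+^m)$ with $\pi$ and $\mathcal A$ affine. By (1.1), the affine functions

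$$\phi_j(X)=\omega t^{-1}g(tX,\Sigma_j)=\omega g(X,\Sigma_j)+(t^{-1}-1)\,\omega F(\Sigma_0,\Sigma_j)$$

are nonnegative on $\mathcal X$. Passing to a face of $\mathcal S_+^m$, we may assume that $\mathcal A$ contains a positive definite matrix. Semidefinite duality then gives $\phi_j(\pi(A))=\langle A,B_j\rangle+\beta_j$ on $\mathcal A$, with $B_j\succeq0$ and $\beta_j\ge0$. Writing $X_i=\pi(A_i)$ with $A_i\in\mathcal A\cap\mathcal S_+^m$, we get

$$\phi_j(X_i)=\langle\mathrm{diag}(A_i,1),\mathrm{diag}(B_j,\beta_j)\rangle.$$

Proposition 2.1 and (2.1) force $(t^{-1}-1)\varphi>\eta/2$. $\square$

### 2.1. One Factor

Let $k=1$ and $\Lambda_0=\lambda$. Denote the diagonal entries of $\Sigma_0$ by $\sigma_{ii}$ and the communalities by $h_i=\lambda_i^2/\sigma_{ii}$. Put $l_i=h_i$ for *ML* and $l_i=W_{ii}\lambda_i^2$ for *GLS*.

**THEOREM 2.3.** *There is an absolute constant $c>0$ with the following property. Consider ML, or GLS with a fixed diagonal $W$. If all $\lambda_i\neq0$ and*

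$$\max_ih_i\le c,\qquad \max_il_i^2\le c\sum_il_i^2, \tag{2.2}$$

*then $t_m(\theta_0)<1$ for every $m$. In particular, $\mathfrak M(\theta_0)$ has no semidefinite representation.*

We shall construct covariance matrices for which a three-dimensional manifold of competing solutions fits almost as well as $\theta_0$. We then adjust the matrix so that, near one competitor, the loss of fit reproduces any given positive definite quartic form.

*Proof.* Rescale the variables, changing signs if necessary, so that $\lambda_i>0$ and either all $\sigma_{ii}=1$ (*ML*) or $W=I$ (*GLS*). Then $l_i=\lambda_i^2$. Set $\chi=1$ for *ML* and $\chi=0$ for *GLS*.

It suffices to take a sequence of problems satisfying (2.2) with $c\to0$, and to prove the conclusion for all late terms. Until a term is fixed in Step 5, the symbols $O$ and $o$ refer to this sequence and are uniform in all other variables. Define

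$$s=\sum_i\lambda_i^2,\qquad q=\sum_i\lambda_i^4,\qquad \mu_i=\frac{\lambda_i^2(1+\chi s)}{s},\qquad \bar\mu=\sum_i\frac{\lambda_i^2}{s}\mu_i=\frac{q(1+\chi s)}{s^2}.$$

Since $\max\lambda_i^2/s\le\max\lambda_i^4/q$, we have $\bar\mu\le\mu:=\max\mu_i\to0$. We use the norm $\|x\|_\lambda=\max|x_i|/\lambda_i$.

For $z$ with $z_i^2<\sigma_{ii}$, let $\Sigma[z]\in\mathfrak S$ have the diagonal of $\Sigma_0$ and off-diagonal entries $z_iz_j$. Put

$$w_i=\frac{z_i}{1-\chi z_i^2},\qquad a_i=z_iw_i,\qquad\rho=\sum_ia_i,$$

so that $w_i^2=a_i+\chi a_i^2$. The values at $z=\lambda$ are denoted by $w^0$ and $\rho^0$. Let

$$\Phi(z)=\sum_i\ln(1+a_i)-\ln(1+\rho)\ \ (ML),\qquad \Phi(z)=\tfrac12\Big(\rho^2-\sum_ia_i^2\Big)\ \ (GLS).$$

These equal $-\ln|\Sigma[z]|$ and $\frac12\|\mathrm{off}(zz^T)\|^2$, respectively.

All our perturbations $X$ will have zero diagonal and satisfy $Xw^0=0$. With $S=\Sigma_0+X$ and $A=\mathrm{off}(S)$, define

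$$\mathrm{res}(z)=(S-\Sigma[z])w=Aw-\rho w+(1+\chi\rho)\,\mathrm{diag}(z_i^2)\,w. \tag{2.3}$$

In the *ML* case $\Sigma[z]^{-1}$ is a diagonal matrix minus $ww^T/(1+\rho)$. Using this, or expanding the square in the *GLS* case, we obtain

$$g(X,\Sigma[z])=F(\Sigma_0,\Sigma[z])-\frac{w^TXw}{1+\chi\rho}=\Phi(\lambda)-\Phi(z)-\frac{w^T\mathrm{res}(z)}{1+\chi\rho}. \tag{2.4}$$

The first expression shows that this function of $z$ vanishes at $\lambda$ together with its gradient.

Let $H(x)=\int_0^xy(1+\chi y)^{-1}dy$. It is convex, and $q/(2\bar\mu)\le H(s)\le q/\bar\mu$. For $\|z\|_\lambda=O(1)$ we have

$$\Phi(z)=H(\rho)-\tfrac12\sum_ia_i^2+o(q). \tag{2.5}$$

In particular $\Phi(\lambda)=(1+o(1))H(s)$. Note also that $s\lambda_i^2=q\mu_i/\bar\mu=o(H(s))$.

**Step 1: an auxiliary distribution.** Identify $\mathbb R^d$, $d=56$, with the symmetric tensors of order five on $\mathbb R^4$. The map $\nu(x)=x^{\otimes5}$ embeds the unit sphere $\mathbb S^3$ as a manifold $Z$ in the unit sphere of $\mathbb R^d$. Unfold $u\in\mathbb R^d$ as a $4\times4^4$ matrix $U$, and define the quartic form $Q(u)=\|u\|^4-\|UU^T\|^2$. It vanishes on $Z$, and

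$$Q(u)\ge\mathrm{dist}(u,Z)^2/10\qquad\text{for }\|u\|=1. \tag{2.6}$$

Indeed, let $\varsigma$ be the largest singular value of $U$, with left singular vector $x$. Then $Q(u)\ge1-\varsigma^2$. By symmetry, projecting any one of the five tensor factors onto $x$ changes $u$ by squared norm $1-\varsigma^2$. These orthogonal projections commute, so $1-(u^T\nu(x))^2\le5Q(u)$. This gives (2.6).

For some $\alpha>0$ there is a bounded symmetric random vector $\zeta\in\mathbb R^d$ with

$$\mathbb E\,\zeta\zeta^T=I,\qquad\mathbb E(u^T\zeta)^4=6\|u\|^4-\alpha Q(u).$$

To see this, note that the equal mixture of $N(0,2I)$ and the point mass at 0 has these moments with $\alpha=0$. It has full support, so its moment vector lies on no supporting hyperplane of the convex hull of $\{(y^{\otimes2},y^{\otimes4}):y\in\mathbb R^d\}$, and is an interior point. Nearby points are therefore moment vectors of finitely supported distributions, which can be symmetrized.

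For $v=(\tau,u)\in\mathbb R^{1+d}$ put $m_4(v)=\mathbb E(\tau+u^T\zeta)^4$. When $v^Tv=1$,

$$1+5u^Tu-m_4(v)=\tau^2u^Tu+\alpha Q(u). \tag{2.7}$$

**Step 2: the perturbations.** Let $e=w^0/\|w^0\|$. Then $\sqrt s\,e_i=\lambda_i(1+O(\mu_i+\bar\mu))$.

Draw independent copies $\zeta_1,\dots,\zeta_p$ of $\zeta$. Both systems of weights $e_i^2$ and $\lambda_i^4/q$ sum to one and have maximum $o(1)$. By Chebyshev's inequality we can fix realizations whose weighted moments of order at most four converge to those of $\zeta$, for both systems. After an affine change tending to the identity, we also have $\sum e_i^2\zeta_i=0$ and $\sum e_i^2\zeta_i\zeta_i^T=I$.

Let $\Xi$ have rows $e_i\zeta_i^T$. The columns of $[e,\Xi]$ are orthonormal and have $\|\cdot\|_\lambda=O(s^{-1/2})$. The projector $\Pi=ee^T+\Xi\Xi^T$ has entries $O(\lambda_i\lambda_j/s)$, so it is bounded in the norm $\|\cdot\|_\lambda$.

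Call a matrix $E$ *small* if $E_{ii}=O(\lambda_i^2)$ and $E_{ij}=O(\lambda_i\lambda_j(\mu_i+\mu_j+\bar\mu))$ for $i\ne j$. Such a matrix satisfies

$$(Ex)_i=O\big(s\lambda_i(\mu_i+\bar\mu)\big)\|x\|_\lambda,\qquad y^TEx=O(s^2\bar\mu)\|x\|_\lambda\|y\|_\lambda. \tag{2.8}$$

The matrix $\mathrm{off}(\lambda\lambda^T)-see^T$ is small. Hence $\kappa:=e^T\mathrm{off}(\lambda\lambda^T)e=s(1+O(\bar\mu))$.

For a symmetric $d\times d$ matrix $T$, set

$$X=s\,\Xi T\Xi^T-\Omega\,\mathrm{diag}(b)\,\Omega,\qquad\Omega=I-ee^T.$$

Then $Xw^0=0$, and $X$ has zero diagonal if

$$(1-2e_i^2)b_i+e_i^2\sum_je_j^2b_j=se_i^2\,\zeta_i^TT\zeta_i\qquad\forall\,i.$$

In the norm $\max|b_i|/\lambda_i^2$, the operator on the left is within $o(1)$ of the identity. The solution is thus linear in $T$, with $b_i=O(\lambda_i^2\|T\|)$. Consequently $\Omega\,\mathrm{diag}(b)\,\Omega$ is small for bounded $T$.

By (2.8), $\Xi^TA\Xi=sT+O(s\bar\mu(1+\|T\|))$. So for symmetric $N$ with $\|N\|<2$ there is a unique $T=I+O(\bar\mu)$, affine in $N$, such that

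$$\Xi^TA\Xi=\kappa I-\tfrac12s\bar\mu\,(5I+N). \tag{2.9}$$

Call the resulting perturbation $X(N)$. Since $\mathrm{res}(\lambda)=0$ and $\mathbb E\zeta=0$, we also have

$$e^TAe=\kappa,\qquad\Xi^TAe=-(1+\chi\rho^0)\sum_i\lambda_i^2e_i^2\zeta_i=o(s\bar\mu). \tag{2.10}$$

The matrix $E=A-s\Pi$ is small. In particular $A_{ij}=O(\lambda_i\lambda_j)$, and for $\|w\|_\lambda=O(1)$,

$$\mathrm{res}(z)=s\Pi w-\rho w+r,\qquad r_i=O\big(s\lambda_i(\mu_i+\bar\mu)\big). \tag{2.11}$$

Finally $S\succ0$. Indeed, $T\succ0$ and

$$|x^T\Omega\,\mathrm{diag}(b)\,\Omega x|\le K\sum_i\lambda_i^2x_i^2+K(q/s)(e^Tx)^2.$$

The first term is $o(x^T\Psi_0x)$. So is the second for *ML*, where $q/s\le\max h_i$. For *GLS* the second term equals $K\bar\mu(\lambda^Tx)^2$.

**Step 3: location of the global minimizers.** Since $S\succ0$, the function $F(S,\cdot)$ has a global minimizer $\Sigma=zz^T+\Psi$ with $\Psi\succeq0$; for *GLS* we minimize over the closure of $\mathfrak S$. We first exclude $\psi_i=0$.

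For *ML*, $\psi_i=0$ makes the other variables conditionally independent given the $i$-th. The best fit with this property is given by separate regressions. Hence

$$F(S,\Sigma)+\ln|S|\ge\sum_{j\ne i}\ln(1-A_{ij}^2)=-O(s\lambda_i^2).$$

This exceeds $F(S,\Sigma_0)+\ln|S|=-\Phi(\lambda)$, a contradiction.

Write $\rho_i=\rho-a_i$. For *GLS*, optimality gives $\psi_i=(\sigma_{ii}-z_i^2)_+$ and $(Az)_i=z_i\rho_i+z_i(z_i^2-\sigma_{ii})_+$. Thus $|z_i|\rho_i\le K\lambda_i\sqrt{s\rho_i}$, and $z_i^2\rho_i=O(s\lambda_i^2)$. If $\psi_i=0$, then $\rho_i=O(sh_i)=o(s)$, so

$$\|\mathrm{off}(zz^T)\|^2\le\rho_i^2+2z_i^2\rho_i=o(s^2).$$

As $\|A\|=O(s)$, we get $F(S,\Sigma)\ge\frac12\|A\|^2-o(s^2)$. This exceeds $F(S,\Sigma_0)=\frac12\|A\|^2-\Phi(\lambda)$.

Hence $\Psi\succ0$. In both cases the stationarity equations now say that $\Sigma=\Sigma[z]$ and $\mathrm{res}(z)=0$. By (2.4), $\Phi(z)\ge\Phi(\lambda)$. We have

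$$|z_i|\rho_i\le K\lambda_i(\sqrt{s\rho_i}+\rho_i),\qquad\Phi(z)\le H(\rho_i)+z_i^2\rho_i. \tag{2.12}$$

The first inequality follows from $z_i\rho_i=(Aw)_i$ and $|w_j|\le\sqrt{a_j}+\chi a_j$. The second is immediate for *GLS*. For *ML* it follows from $\Phi(z)\le H(\rho_i)+\ln\big(1+a_i\rho_i/(1+\rho)\big)$ and $a_i/(1+a_i)=z_i^2$.

If some $\rho_i\le s/2$, then (2.12) gives $\Phi(z)\le H(s)/2+O(s\lambda_i^2)<\Phi(\lambda)$. So all $\rho_i>s/2$, and (2.12) gives $\|z\|_\lambda=O(1)$. Therefore $\|w\|_\lambda=O(1)$ and $\|w\|^2=\rho+O(s\mu)$. Multiplying (2.11) first by $I-\Pi$ and then by $w^T$, we conclude that

$$\|(I-\Pi)w\|_\lambda=O(\mu),\qquad\|\Pi w\|^2=s(1+O(\mu)). \tag{2.13}$$

**Step 4: reduction to a fixed dimension.** For $v=(\tau,u)$ with $v^Tv=1$, let $\bar w=\sqrt s(\tau e+\Xi u)$. We look for $w=(1+\beta)\bar w+y$, with $\Pi y=0$, such that

$$(I-\Pi)\,\mathrm{res}(z)=0,\qquad w^T\mathrm{res}(z)=0. \tag{2.14}$$

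In this step we allow complex values, with $\|N\|<2$, $\|v\|<2$ and $\max(|\beta|,\|y\|_\lambda)<1/20$. Then $z_i=2w_i/(1+\sqrt{1+4\chi w_i^2})$ is holomorphic, and (2.5) and (2.11) remain valid.

We have $w^Tw=s(1+\beta)^2+y^Ty$ and $\rho=w^Tw+O(s\mu)$. The second equation of (2.14) therefore reads $(w^Tw/s)^2=(1+\beta)^2+O(\mu)$. Taking principal square roots, we see that (2.14) is equivalent to

$$y=\rho^{-1}(I-\Pi)r,\qquad\beta=-\frac{y^Ty}{s(1+\beta)}+O(\mu).$$

The right sides are holomorphic and have norm at most $1/200$ for late terms. By Cauchy's estimate they define a contraction of the closed ball of radius $1/40$. So (2.14) has a unique solution $z(N,v)$ in the stated domain. It is holomorphic, real for real data, and odd in $v$. At $v_0=(1,0)$ it equals $\lambda$. By (2.13), every global minimizer equals $\Sigma[z(N,v)]$ for some real $v$.

Define $G(N,v)=(2/q)\{\Phi(\lambda)-\Phi(z(N,v))\}$. For real data, (2.4) and (2.14) give

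$$G(N,v)=(2/q)\,g\big(X(N),\Sigma[z(N,v)]\big).$$

We now compute its limit. At the solution, $y_i=O(\lambda_i(\mu_i+\bar\mu))$. Hence $\|y\|_\lambda=O(\mu)$, $\|y\|^2=O(s\mu\bar\mu)$ and $\beta=O(\mu)$. Since $Ay=Ey$, formulas (2.8)–(2.10) yield

$$\frac{w^TAw}{w^Tw}=\kappa-\tfrac12s\bar\mu\,u^T(5I+N)u+o(s\bar\mu).$$

Moreover $a_i=\lambda_i^2\{(\tau+u^T\zeta_i)^2+o(1)\}$, so $\sum a_i^2=q\{m_4(v)+o(1)\}$. By (2.3) and (2.14),

$$\rho=\frac{w^TAw+(1+\chi\rho)\sum a_i^2}{w^Tw}=\kappa+s\bar\mu\big\{m_4(v)-\tfrac12u^T(5I+N)u+o(1)\big\}.$$

The case $v=v_0$ gives $\rho^0=\kappa+s\bar\mu(1+o(1))$. Between $\rho^0$ and $\rho$ we have $H'=(1+o(1))q/(s\bar\mu)$. Substituting into (2.5) and using (2.7), we find

$$G(N,v)\ \to\ G_\infty(N,v)=u^TNu+\tau^2u^Tu+\alpha Q(u). \tag{2.15}$$

The convergence is uniform on the complex domain. Hence all derivatives converge uniformly for real $\|N\|\le1$ and $\|v\|=1$.

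**Step 5: producing the quartic forms.** On the unit sphere, $G_\infty(0,\cdot)$ is nonnegative and vanishes only at $\pm v_0$ and on $\{0\}\times Z$. Its Hessian is positive definite at $\pm v_0$ and, by (2.6), on the normal spaces of $\{0\}\times Z$. Fix small caps around $\pm v_0$ and a thin tube of normal discs around $\{0\}\times Z$. For $N$ in a fixed neighborhood of 0 and all late terms, (2.15) implies that $G(N,\cdot)$ has the following properties.

- It is positive outside the caps and the tube.
- It is nonnegative on the caps, where it is strictly convex and has zero value and gradient at $\pm v_0$.
- On the disc through $(0,\nu(x))$ it has a unique minimizer $v(N,x)$, which is interior and nondegenerate.

Put $R(N,x)=G(N,v(N,x))$, a smooth function that is even in $x\in\mathbb S^3$. By Steps 3 and 4,

$$R(N,\cdot)\ge0\quad\Longrightarrow\quad X(N)\in\mathfrak M(\theta_0). \tag{2.16}$$

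By the implicit function theorem, $R$ converges with all derivatives to the corresponding function for $G_\infty$. That function is $\nu(x)^TN\nu(x)+O(\|N\|^2)$.

Choose a linear map $f\mapsto N_f$ on forms of degree ten such that $\nu(x)^TN_f\nu(x)=f(x)$. Write $x=(x_1,x')$ and $f_*(x)=\|x'\|^{10}$, and set $\hat R(f,x)=\delta^{-1}R(\delta N_f,x)$. Given $\eta_0>0$, we can choose $\delta>0$ so that for all late terms

$$\|\hat R(f,x)-f(x)\|_{C^{11}}\le\eta_0\quad\text{on }\{\|f-f_*\|\le1\}\times\mathbb S^3. \tag{2.17}$$

For a function $\phi$ on $\mathbb S^3$, let $\mathsf j\phi$ be its Taylor polynomial of order nine at $(1,0,0,0)$, in the coordinates $x'$. If $\phi$ is even and $\mathsf j\phi=0$, then $|\phi(x)|\le K\|\phi\|_{C^{10}}\|x'\|^{10}$. Let $\mathcal F$ be the space of forms of degree ten divisible by $x_1$. The map $\mathsf j$ is triangular on monomials, and so is an isomorphism from $\mathcal F$ onto the polynomials of degree at most nine.

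Take $\eta_0$ to be a sufficiently small absolute constant. By (2.17) and the contraction principle, there is $f_0\in f_*+\mathcal F$ with $\|f_0-f_*\|\le K\eta_0$ and $\mathsf j\hat R(f_0,\cdot)=0$. It follows that

$$\tfrac12\|x'\|^{10}\le\hat R(f_0,x)\le2\|x'\|^{10}.$$

Moreover, if $\mathcal D$ is the derivative of $\hat R$ in $f$ at $f_0$, then $\mathsf j\mathcal D$ is still an isomorphism on $\mathcal F$.

Nothing so far depends on $m$. Fix a late term of the sequence; constants may now depend on it. Let $P$ be a positive definite quartic form. For $0<\varepsilon\le1$, choose $f_\varepsilon\in\mathcal F$ with $\mathsf j\mathcal Df_\varepsilon=\mathsf j[P(\varepsilon x_1,x')]$. The forms $f_\varepsilon$ are bounded. For $f=f_0+\varepsilon^5f_\varepsilon$, Taylor's formula gives

$$\hat R(f,x)=\hat R(f_0,x)+\varepsilon^5P(\varepsilon x_1,x')+O(\varepsilon^5\|x'\|^{10}+\varepsilon^{10}). \tag{2.18}$$

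On $\mathbb S^3$ the second term is at least a positive multiple of $\varepsilon^9$. So the right side is positive for small $\varepsilon$, and (2.16) gives $X_P:=X(\delta N_f)\in\mathfrak M(\theta_0)$.

Write $z_f(x)=z(\delta N_f,v(\delta N_f,x))$ and $\omega=2/(q\delta\varepsilon^9)$. For $\xi=(1,\xi')$, let $x_\xi$ be the unit vector in the direction $(1,\varepsilon\xi')$. By (2.18),

$$\omega\,g(X_P,\Sigma[z_f(x_\xi)])\to P(\xi)\qquad(\varepsilon\to0).$$

It remains to replace this competitor by one that does not depend on $P$. The function $z\mapsto g(X_P,\Sigma[z])$ is nonnegative, with bounded second derivatives, on a fixed neighborhood of $z_{f_0}(1,0,0,0)$. Its value at $z_f(x_\xi)$ is $O(\varepsilon^9)$, so its gradient there is $O(\varepsilon^{9/2})$. Since $z_f-z_{f_0}=O(\varepsilon^5)$, replacing $z_f$ by $z_{f_0}$ changes the value by $O(\varepsilon^{19/2})$. Thus $\Sigma_\xi=\Sigma[z_{f_0}(x_\xi)]$ satisfies $\omega g(X_P,\Sigma_\xi)\to P(\xi)$.

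Given $m$, apply this to the forms and points of Proposition 2.1. Condition (2.1) holds for some $\varepsilon>0$, and Proposition 2.2 gives $t_m(\theta_0)<1$. $\square$

### 2.2. Several Factors

We now construct a model in which the rescale factor tends to zero. We use Schur complements to make unknown diagonal entries act in off-diagonal positions. Tunçel, Vavasis and Xu [9] used this device to prove hardness of diagonal plus low rank decomposition.

Choose linear forms $\ell_1,\dots,\ell_{35}$ on $\mathbb R^4$ whose fourth powers are a basis of the quartic forms, with $\ell_j(x)=x_j$ for $j\le4$. For $y\in\mathbb R^{70}$, write $x=(y_1,\dots,y_4)$ and impose the 66 equations

$$y_j=\ell_j(x)\ \ (4<j\le35),\qquad y_{35+j}=y_j^2\ \ (1\le j\le35). \tag{2.19}$$

They determine $y$ from $x$. Call $y_1,\dots,y_4$, $\sum_{j\le4}y_j^2$ and $y_{36}^2,\dots,y_{70}^2$ the 40 *outputs*. Under (2.19) they equal $x_1,\dots,x_4$, $\|x\|^2$ and the $\ell_j(x)^4$.

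A positive definite $2\times2$ matrix with first entry 1, whose inverse has off-diagonal entry $-1$, has the form

$$M_j=\begin{bmatrix}1&1+y_j\\1+y_j&2+3y_j+y_j^2\end{bmatrix},\qquad y_j>-1. \tag{2.20}$$

Let $\tilde M=\mathrm{diag}(M_1,\dots,M_{70})$, with value $\tilde M_0$ at $y=0$. Every linear combination of the $y_j$ and $y_j^2$ can be written as $a^T(\tilde M-\tilde M_0)b$, with $b=(0,1,0,1,\dots)^T$. This assigns a pair of vectors $(a,b)$ to each output and each equation of (2.19). The 70 conditions $(M_j)_{11}=1$ also have the form $a^T(\tilde M-\tilde M_0)b=0$, with $a=b$ a coordinate vector. Including them, we have 136 *equations*.

Let the index set $\mathcal I$ contain two indices for each equation and 140 additional indices. Let $\mathcal J$ contain two indices for each output. Call a pair of distinct indices *free* if it is not contained in $\mathcal J$ and is not the pair of an equation.

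Define a matrix $C_0$ with columns indexed by $\mathcal I\cup\mathcal J$. Its first 140 rows contain the vectors $a,b$ in the columns of the corresponding equation or output, and the identity matrix in the additional columns. For each free pair it has one more row, with ones in those two columns and zeros elsewhere. Let $k$ be the number of rows and $p=k+|\mathcal I|+|\mathcal J|$. This gives $k=117630$ and $p=118122$.

The positive semidefinite $p\times p$ matrices of rank $k$ with nonsingular leading $k\times k$ block form the manifold $\mathcal L$ of matrices

$$L=\begin{bmatrix}M^{-1}&C\\C^T&C^TMC\end{bmatrix},\qquad M\succ0. \tag{2.21}$$

Let $L_0=\Lambda_1\Lambda_1^T$ correspond to $C_0$ and $M_0=\mathrm{diag}(\tilde M_0,I)$. Let $u(L)$ list the entries of $L-L_0$ that lie above the diagonal and outside $\mathcal J\times\mathcal J$. Put $x(L)=(M_{2j-1,2j}-1)_{j\le4}$.

**PROPOSITION 2.4.** *(i) If $u(L)=0$, then $L$ is determined by $x=x(L)$, and the entries of $L-L_0$ at the output pairs are $x_1,\dots,x_4$, $\|x\|^2$ and the $\ell_j(x)^4$. (ii) The functions $(u,x)$ are local coordinates on $\mathcal L$ at $L_0$. (iii) On each compact subset of $\mathcal L$ we have $\|L-L_0\|\le K\|\mathrm{off}(L-L_0)\|$.*

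*Proof.* If $u(L)=0$, then $C=C_0$ and $M^{-1}-M_0^{-1}$ is diagonal. So $M$ is block diagonal, with 70 blocks of order two and one scalar block for each free pair. The scalar blocks do not contribute to $C^TMC$ at equation or output pairs. The entries at the equation pairs therefore give (2.20) and (2.19). The entry at each free pair then determines its scalar block. This proves (i).

The same computation, applied to differentials at $L_0$, shows that $du=0$ and $dx=0$ imply $dL=0$. Apart from the entries of $C$ and the off-diagonal entries of $M^{-1}$, the map $(u,x)$ has $136+(k-140)+4=k$ components. This matches the $k$ remaining parameters, which proves (ii).

By (i) and (ii), the map $L\mapsto\mathrm{off}(L-L_0)$ vanishes only at $L_0$ and has an injective differential there. This gives (iii). $\square$

For $0<\gamma\le1$, let $D_\gamma$ be diagonal, with entries $\gamma$ on $\mathcal J$ and 1 elsewhere. Our specified parameter values are

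$$\theta_\gamma=(D_\gamma\Lambda_1,I),\qquad\Sigma_\gamma=D_\gamma L_0D_\gamma+I. \tag{2.22}$$

Note that $I\preceq\Sigma_\gamma\preceq KI$. For $\Sigma=\Lambda\Lambda^T+\Psi\in\mathfrak S$, write $\Delta=\Sigma-\Sigma_\gamma$ and $L=D_\gamma^{-1}\Lambda\Lambda^TD_\gamma^{-1}$. In the *ML* case $W$ now denotes $\Sigma_\gamma^{-1}$. All constants below are independent of $\gamma$.

**PROPOSITION 2.5.** *There are $\gamma_0,c_1>0$ and a compact set $\mathcal C\subset\mathcal L$ such that the following holds for $\gamma\le\gamma_0$. (i) If $\|\Delta\|\le\gamma$, then $L\in\mathcal C$. (ii) If $\|\Delta\|\ge\gamma$, then $\|\mathrm{off}(\Delta_{\mathcal J\mathcal J})\|\le K\|\Delta\|^2$. (iii) If a symmetric matrix $B$ satisfies $\|B\|\le c_1$ and $\langle B,\Delta\rangle\le c_1\|\Delta\|^2$ for all $\Sigma\in\mathfrak S$, then $W^{-1}BW^{-1}\in\mathfrak M(\theta_\gamma)$.*

*Proof.* Let $\Gamma=\Lambda\Lambda^T$ and suppose $\|\Delta\|\le\gamma_0\le1/2$. Then $\Gamma\preceq K_0I$ for a constant $K_0$, so $\Gamma\succeq\Gamma^2/K_0$. If $\mathcal B$ indexes one of the blocks of $M_0$, of order one or two, it follows that

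$$\Gamma_{\mathcal B\mathcal B}\succeq\Gamma_{\mathcal B\mathcal I}\Gamma_{\mathcal B\mathcal I}^T/K_0\succeq I/(4K_0),$$

because $(C_0)_{\mathcal B\mathcal I}(C_0)_{\mathcal B\mathcal I}^T\succeq I$. The rest of the leading $k\times k$ block of $\Gamma$ has norm at most $\gamma_0$. For small $\gamma_0$, the leading block therefore has a bounded inverse. The entries of $\Gamma$ in the first $k$ rows and the columns $\mathcal J$ are $O(\gamma+\|\Delta\|)$. This proves (i). By (2.21) it also gives $\Gamma_{\mathcal J\mathcal J}=O((\gamma+\|\Delta\|)^2)$, which proves (ii) for $\|\Delta\|\le\gamma_0$. For larger $\|\Delta\|$, assertion (ii) is trivial.

For *GLS*, (iii) follows directly from (1.1). For *ML* and $\|\Delta\|\le1/2$, it follows from $F(\Sigma_\gamma,\Sigma)\ge\|\Delta\|^2/K$ and $V(\Sigma)=W\Delta W+O(\|\Delta\|^2)$. Since $F(\Sigma_\gamma,\Sigma)$ is convex in $\Sigma^{-1}$, its ratio to $\|V(\Sigma)\|$ is nondecreasing along rays from $\Sigma_\gamma^{-1}$. Hence $F(\Sigma_\gamma,\Sigma)\ge\|V(\Sigma)\|/K$ for $\|\Delta\|\ge1/2$. In this range (1.1) is nonnegative for every sufficiently small perturbation. $\square$

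Taking $\Delta=0$ in Proposition 2.5(i) and using Proposition 2.4, we see that $\theta_\gamma$ is globally identified up to rotation. We also see that the Jacobian of the model has the largest possible rank, $pk+p-k(k-1)/2$.

**THEOREM 2.6.** *Consider the parameter values (2.22), and either ML or GLS with any fixed $W\succ0$. There are $c_2>0$ and constants $K_m$ such that, for all $0<\gamma\le\gamma_0$ and $m\ge p$,*

$$c_2\gamma^2\le t_m(\theta_\gamma)\le K_m\gamma^2.$$

*The lower bound is achieved by the first order set: $c_2\gamma^2\,\mathfrak F(\theta_\gamma)\subset\mathfrak M(\theta_\gamma)$.*

*Proof.* We start with the upper bound. Take $P_i,\xi_j,\eta$ from Proposition 2.1. Choose $r>0$ so small that the matrices $L_j\in\mathcal L$ with coordinates $(u,x)=(0,r\xi_j)$ exist and satisfy $\|L_j-L_0\|<1$. Put $\tilde P_i(x)=r^{-4}P_i(x)+\alpha\|x\|^2$, with $\alpha>0$ so small that $|\tilde P_i(r\xi_j)-P_i(\xi_j)|\le\eta/4$.

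By Proposition 2.4(i), some linear combination of the output entries of $L-L_0$ equals $-\tilde P_i(x(L))$ whenever $u(L)=0$. By Proposition 2.4(ii), we can subtract a linear function of $u$ to make its differential vanish at $L_0$. The result is $\phi_i(L)=\langle B_i,L-L_0\rangle$, where $B_i$ is symmetric with zero diagonal. Near $L_0$,

$$\phi_i\le-\alpha\|x\|^2+K\|u\|(\|u\|+\|x\|)\le K'\|u\|^2.$$

At every other point with $u=0$ we have $\phi_i<0$. By compactness, $\phi_i\le K\|u\|^2$ on all of $\mathcal C$.

Let $B_i^\gamma=\gamma^2D_\gamma^{-1}B_iD_\gamma^{-1}$. Its entries are $O(1)$ on $\mathcal J\times\mathcal J$ and $O(\gamma)$ elsewhere. If $\|\Delta\|\le\gamma$, then

$$\langle B_i^\gamma,\Delta\rangle=\gamma^2\phi_i(L)\le K\gamma^2\|u(L)\|^2\le K\|\Delta\|^2.$$

If $\|\Delta\|\ge\gamma$, the same bound follows from Proposition 2.5(ii). By Proposition 2.5(iii), there is $\tau>0$, independent of $\gamma$, with

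$$X_i=\tau W^{-1}B_i^\gamma W^{-1}\in\mathfrak M(\theta_\gamma).$$

Set $\Sigma_j=\Sigma_\gamma+\gamma^2\mathrm{off}(L_j-L_0)$. Since $u(L_j)=0$, this is $D_\gamma L_jD_\gamma$ plus a positive diagonal matrix, so it belongs to $\mathfrak S$. By (1.1),

$$F(\Sigma_\gamma,\Sigma_j)=O(\gamma^4),\qquad g(X_i,\Sigma_j)=\tau\gamma^2\tilde P_i(r\xi_j)+O(\gamma^4).$$

For small $\gamma$, Proposition 2.2 applies with $\omega=1/(\tau\gamma^2)$ and $\varphi=O(\gamma^2)$. This gives $t_m(\theta_\gamma)\le K_m\gamma^2$. Enlarging $K_m$ covers the remaining values of $\gamma$.

For the lower bound, let $X\in\mathfrak F(\theta_\gamma)$ and $B=WXW$. The positive semidefinite matrix $W\Sigma_\gamma W+B$ has trace $\mathrm{Tr}[W\Sigma_\gamma W]$, so $\|B\|\le K$.

The matrix $B'=D_\gamma BD_\gamma$ has zero diagonal and satisfies $B'\Lambda_1=0$. Hence $\langle B',L-L_0\rangle$ has zero differential at $L_0$. The components of $du$ are linearly independent, so the entries of $B'$ outside $\mathcal J\times\mathcal J$ are fixed linear functions of those inside. It follows that $\|B'\|\le K\gamma^2$. For $\|\Delta\|\le\gamma$, Taylor's formula and Proposition 2.4(iii) give

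$$\langle B,\Delta\rangle=\langle B',L-L_0\rangle\le K\gamma^2\|\mathrm{off}(L-L_0)\|^2\le K\gamma^{-2}\|\Delta\|^2.$$

For $\|\Delta\|\ge\gamma$ the last bound holds because $\|B\|\le K$. Proposition 2.5(iii) now shows that $c_2\gamma^2X\in\mathfrak M(\theta_\gamma)$ for a suitable $c_2>0$. $\square$

## 3. An illustration

Consider one factor with equal loadings $\lambda_i=\sqrt h$ and unit variances. Theorem 2.3 applies, for *ML* and for $W=I$, when $h\le c$ and $p\ge1/c$. For *GLS*, some bound on the communalities is necessary.

**PROPOSITION 3.1.** *In this model let $W=I$ and $1/2<h<1$. Then $\mathfrak M(\theta_0)=\mathfrak F(\theta_0)$ for all sufficiently large $p$.*

*Proof.* Let $X\in\mathfrak F(\theta_0)$. Then $X\lambda=0$, $\mathrm{Tr}\,X=0$ and $X\succeq-(1-h)I$, so $X\preceq p(1-h)I$. Let $\Sigma=zz^T+\Psi$, where we may assume $z^T\lambda\ge0$. Write $\Gamma=zz^T-\lambda\lambda^T$, and let $y$ be the component of $z$ orthogonal to $\lambda$. We have

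$$\|\Gamma\|^2=(\|z\|^2-ph)^2+2ph\|y\|^2,\qquad\|\Gamma\|^2\ge\tfrac12\|z+\lambda\|^2\|z-\lambda\|^2\ge\tfrac12ph\|z-\lambda\|^2.$$

The first relation gives $2z^TXz\le h^{-1}(1-h)\|\Gamma\|^2$. The function $(t^2-h)^2-(t^2-1)_+^2$ has a double zero at $\sqrt h$ and grows quadratically, so it is at most $K(t-\sqrt h)^2$, with $K$ depending only on $h$. Since $\Psi\succeq0$, it follows that $\|\Sigma-\Sigma_0\|^2\ge\|\Gamma\|^2-K\|z-\lambda\|^2$. Therefore

$$2g(X,\Sigma)\ge\Big(1-\frac{1-h}{h}-\frac{2K}{ph}\Big)\|\Gamma\|^2,$$

which is nonnegative for large $p$. $\square$

Thus, for least squares with many equal loadings, the first order conditions are exact at high communalities, while at sufficiently low communalities no semidefinite description exists.

## 4. Discussion

Under the assumptions of Theorem 2.3, every semidefinite relaxation of $\mathfrak M(\theta_0)$ contains perturbations that need rescaling. Likewise, every semidefinite inner approximation, including those of [5], omits valid perturbations. Theorem 2.6 shows that with several factors the loss can be arbitrarily large, even though the dimensions are fixed, the model is identified and the covariance matrices have bounded condition numbers.

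The quantity $t_m$ concerns the worst direction in the feasible set. A particular direction, such as the one computed in [4], may need less rescaling, and we do not bound the largest attainable discrepancy. The constant $c$ comes from a limiting argument and has not been evaluated. The model of Theorem 2.6 is large, and its parameter values approach an unidentified point as $\gamma\to0$. The weight $W=S^{-1}$ is not covered.

It remains open to find the smallest dimensions in which the two phenomena occur, the communality at which representability is lost, and the behavior of $t_m(\theta_0)$ as $m\to\infty$.
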